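\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float,algorithmic,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathsf{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Root-$n$ Efficient Estimation of Generic Finite-Variance
Student's $t$ VAR Models from Arbitrarily Sparse Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of an autoregressive series may be missing before its parameters
can no longer be estimated? With Gaussian innovations, long gaps destroy
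the information about the dynamics. We show that Student's $t$ innovations
behave differently. We consider the stationary vector autoregressive (VAR)
model of any fixed order and dimension, with unknown degrees of freedom
$\nu>2$ and a parameter outside an explicit Lebesgue null set. The set of
observed entries is arbitrary but independent of the series. We prove that
the one-dimensional marginal laws determine all parameters up to finitely
many sign changes. The Fisher information is at least a constant times the
number of observations of the least observed coordinate, and the constant
does not depend on the missing-data pattern. Suppose further that every
coordinate receives at least a fixed share of the $n$ observed entries,
which is no restriction for a univariate series. Then the model is locally
asymptotically normal along every such sequence of patterns. Up to the sign
changes, the maximizer of a locally averaged likelihood over a compact
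parameter set attains the Cram\'er--Rao bound, which is of order $1/n$.
We also give an algorithm without sampling that asymptotically comes as
close to this bound as desired. It uses $O(n\log n)$ evaluations of an
explicit characteristic function, however long the gaps are.
\end{abstract}

\begin{IEEEkeywords}
VAR model, heavy tails, missing values, identifiability, Cram\'er--Rao
bound, local asymptotic normality
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{utoregressions} are among the basic models for serial
dependence in signal processing, finance, and the life sciences. The vector
autoregressive model of order $p$, VAR($p$), describes a series
$y_t\in\mathbb{R}^N$ by
\begin{equation}
y_t-\mu=\sum_{j=1}^{p}\Phi_j(y_{t-j}-\mu)+\varepsilon_t,
\label{eq:model}
\end{equation}
where $\mu$ is the mean, the $\Phi_j$ are coefficient matrices, and the
innovations $\varepsilon_t$ are independent and identically distributed.
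The case $N=1$ is the AR($p$) model. Real records often contain both large
shocks and gaps, so it is natural to give $\varepsilon_t$ a Student's
$t$-distribution and to allow entries to be missing.

Liu, Kumar, and Palomar \cite{liu} posed the maximum likelihood (ML) problem
for this combination and proposed a stochastic approximation EM algorithm
with Gibbs sampling. For the AR(1) model, they established convergence to
the stationary points of the likelihood. They assumed bounded parameters,
more than two degrees of freedom, and a sampler confined to a compact set.
They also observed that the output can depend on the initialization. The
method has since been extended to the VAR model \cite{zhou} and to censored
data \cite{valeriano}. This line of work addresses how to fit the model to a
given record. It leaves open which missing-data patterns allow the true
parameter to be recovered, how accurately, and at what cost.

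For methods based on second moments, the answer depends heavily on the
pattern. Dunsmuir and Robinson \cite{dunsmuir} proved asymptotic normality of
Gaussian frequency-domain estimators under conditions on the long-run
behavior of the pattern. Anderson \emph{et al.} \cite{anderson} proved generic
identifiability for mixed-frequency data in which some coordinates are
always observed. For random deletion, Dalle and De Castro \cite{dalle} showed
that the minimax error in a Gaussian VAR(1) model scales as
$1/(\varrho\sqrt{T})$ in the record length $T$ and the observed fraction
$\varrho$. See also \cite{tyagi} for structured systems. These methods need
many pairs of observations that are close in time.

Non-Gaussian innovations are known to help. Gong \emph{et al.} \cite{gong} and
Tank, Fox, and Shojaie \cite{tank} obtained identifiability of first-order
models with independent non-Gaussian shocks under periodic sampling. Recke
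\emph{et al.} \cite{recke} studied the joint stationary law of a VAR(1) model
with independent errors. Using cumulants of order up to four, they proved
generic identifiability for acyclic graphs with self-loops and local
identifiability for more general graphs. These works are the closest to our
identifiability result. They do not treat efficiency or arbitrary patterns.
In addition, a multivariate $t$ vector has dependent components and may have
no third moment.

In this paper, we answer the three questions for the stationary Student's
$t$ VAR($p$) model. We assume $\nu>2$ degrees of freedom, a parameter outside
an explicit null set, and a pattern independent of the series. First, the
laws of the single coordinates determine the parameter up to a group of
$2^N$ sign changes. The Fisher information grows at least linearly in the
number of observations of the least observed coordinate, uniformly over all
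patterns (Theorem~\ref{thm:info}). This holds even if the gaps tend to
infinity and no two coordinates are ever seen together. Second, suppose that
each coordinate has at least a fixed share of the $n$ observations, and that
the parameter is interior to a known compact set. Then a locally averaged ML
estimator is $\sqrt n$-consistent and efficient up to the signs
(Theorem~\ref{thm:eff}). Third, in the same setting, an algorithm with
$O(n\log n)$ characteristic function evaluations has an arbitrarily small
asymptotic loss of efficiency (Theorem~\ref{thm:alg}).

Several ideas in the proofs come from elsewhere. The use of integral
transforms to compare linear forms goes back to Linnik \cite{klr}. Our
rearrangement lemma belongs to the theory of common values of linear
recurrences \cite{laurent,schlickewei}, and we give a direct proof of the
form we need. Our forgetting lemma adapts the two-copy swapping arguments of
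statistical mechanics \cite{vdb,sheffield}. Qualitative forgetting for
stationary, partially observed chains was proved in \cite{tong}. Splitting a
likelihood into windows follows Ryd\'en \cite{ryden}, and preservation of
local asymptotic normality under loss of data was studied by Le Cam and Yang
\cite{lecam}. The two estimators build on the maximum probability principle
\cite{weiss} and on optimally weighted empirical characteristic functions
\cite{hansen,feuerverger}.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:info}
studies the information in a pattern. The estimators are constructed in
Section~\ref{sec:est} and analyzed in Section~\ref{sec:conv}.
Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

Let $(y_t)_{t\in\mathbb Z}$ be the stationary solution of \eqref{eq:model}
with multivariate Student's $t$ innovations
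$\varepsilon_t\sim t(0,\Sigma,\nu)$. The integers $N$ and $p$ are known. The
unknown parameter $\theta=(\mu,\Phi_1,\ldots,\Phi_p,\Sigma,\nu)$ ranges over
the open set $\Theta\subset\mathbb R^d$ on which $\Sigma\succ0$, $\nu>2$,
and the eigenvalues $\lambda_1,\ldots,\lambda_{Np}$ of the companion matrix
lie in the open unit disc. Then
$y_t=\mu+\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$ with $\Psi_0=\Id$.

A \emph{pattern} is a finite set $O\subset\mathbb Z\times\{1,\ldots,N\}$, and
the data are $y_O=(y_{t,i})_{(t,i)\in O}$. Patterns are deterministic. Random
patterns independent of the series are covered by conditioning. Let $n=|O|$,
let $n_i$ be the number of observations of coordinate $i$, and let
$n_{\min}=\min_in_i$. We call $O$ \emph{$\delta$-balanced} if
$n_{\min}\ge\delta n$. Let $L_O(\theta)$ be the density of $y_O$. The score
and the Fisher information are
\[
S_O(\theta)=\nabla_\theta\log L_O(\theta),\qquad
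I_O(\theta)=\E_\theta\bigl[S_O(\theta)S_O(\theta)^\top\bigr].
\]

Some signs cannot always be recovered. Let $g=(\varsigma,D)$, where
$\varsigma=\pm1$ and $D$ is diagonal with entries $\pm1$ and $D_{11}=1$.
Define $g\theta$ by replacing $\Phi_j$ with $\varsigma^jD\Phi_jD$ and
$\Sigma$ with $D\Sigma D$. These maps form a group $\cG$ of $2^N$ coordinate
sign changes of $\mathbb R^d$. Multiplying each $y_{t,i}-\mu_i$ by
$\chi_g(t,i)=\varsigma^tD_{ii}$ turns a series with parameter $\theta$ into
one with parameter $g\theta$. Since $y-\mu$ and $\mu-y$ have the same law,
\begin{equation}
L_O(g\theta)=L_O(\theta)\ \text{ for all }\theta\in\Theta
\qquad\text{if $\chi_g$ is constant on $O$.}
\label{eq:sym}
\end{equation}
Each $g$ is therefore invisible to some arbitrarily large balanced patterns.
A pair of entries on which $\chi_g$ takes both values is called
\emph{$g$-split}. An \emph{occurrence} of a set of entries is a time
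translate of it that is contained in $O$.

We call $\theta$ \emph{regular} if it satisfies the following conditions.
\begin{itemize}
\item[(R1)] The $\lambda_k$ are nonzero, and
$\lambda_k\lambda_l/(\lambda_{k'}\lambda_{l'})$ is not a root of unity when
$k\le l$, $k'\le l'$, and $(k,l)\ne(k',l')$.
\item[(R2)] In the resulting spectral decomposition
$\Psi_j=\sum_k\lambda_k^jv_kw_k^\top$ with $v_k,w_k\in\mathbb C^N$, no entry
of any $v_k$ is zero, and $w_k^\top\Sigma w_l\ne0$ for all $k,l$.
\item[(R3)] No covariance $\Cov(y_{t,i},y_{t',i'})$ is zero.
\end{itemize}
Regularity is preserved by $\cG$. For the AR(1) model it means $\Phi_1\ne0$.

Throughout, $\cK\subset\Theta$ is a compact $\cG$-invariant set with the true
parameter in its interior, and $\nu_\cK>2$ is the smallest value of $\nu$ on
$\cK$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The
constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They may
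depend on $\cK$, the true parameter, $\delta$, and fixed exponents, but not
on the pattern.

\section{Identifiability and Fisher Information}\label{sec:info}

The likelihood is an integral over all missing entries, but its Fourier
transform is explicit. Put $\alpha=\nu/2$ and $\Omega=\nu\Sigma/4$. For
$\tau\sim Gamma(\alpha,1)$, define
\[
h(x)=h_\alpha(x)=-\log\E e^{-x/\tau}
=-\log\frac{2x^{\alpha/2}K_\alpha(2\sqrt x)}{\Gamma(\alpha)},
\]
where $K_\alpha$ is the modified Bessel function of the second kind. The
Gaussian mixture representation of the $t$-distribution gives
$\E e^{\ii u^\top\varepsilon_t}=e^{-h(u^\top\Omega u)}$. Extend
$u\in\mathbb R^O$ by zeros to vectors $u_t\in\mathbb R^N$. Then
\begin{equation}
\phi_\theta(O,u):=\E_\theta e^{\ii u^\top y_O}
=\exp\Biggl(\ii\sum_tu_t^\top\mu-\sum_{s\in\mathbb Z}
h\biggl(\Bigl|\Omega^{1/2}\sum_{t\ge s}\Psi_{t-s}^\top u_t\Bigr|^2\biggr)\Biggr).
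\label{eq:cf}
\end{equation}
For a single entry $y_{t,i}$, the last sum is $\sum_jh(a_ju^2)$ with
\begin{equation}
a_j=(\Psi_j\Omega\Psi_j^\top)_{ii}.
\label{eq:aj}
\end{equation}
In the Gaussian model $h$ is linear, so one entry reveals only $\sum_ja_j$.
In the Student's $t$ model it reveals the positive $a_j$ as an unordered
collection. The recurrence satisfied by $(a_j)$ then restores their order.

\begin{thm}\label{thm:info}
Lebesgue almost every $\theta\in\Theta$ is regular. For every regular
$\theta$, the following hold.
\begin{itemize}
\item[(a)] If $\theta'\in\Theta$ gives each of $y_{0,1},\ldots,y_{0,N}$ the
same one-dimensional law as $\theta$ does, then $\theta'\in\cG\theta$.
\item[(b)] There are $c,C>0$, depending only on $\theta$, such that every
pattern $O$ satisfies
\[
c\,n_{\min}\,\Id\preceq I_O(\theta)\preceq C\,n\,\Id .
\]
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:info}.
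\end{IEEEproof}

To extract all of this information, we need to understand the score. When
$N=p=1$, every observation separates the past from the future, and the
missing blocks are conditionally independent \cite{liu}. In general there may
be no time at which the state is fully observed. The next lemma replaces
that independence.

\begin{lem}\label{lem:forget}
Let $2\le q<q'<\infty$. Let $F$ be a function of $y_{t-p},\ldots,y_t$, and
let $O'$ be the part of a pattern $O$ with times in $[t-r,t+r]$. For all
$\theta\in\cK$ and $r\ge0$,
\[
\bigl\|\E[F|y_O]-\E[F|y_{O'}]\bigr\|_q\le C\rho^r\|F\|_{q'} .
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:forget}.
\end{IEEEproof}

It follows that the score is nearly a sum of local terms. Let $O_{t,m}$ be
the part of $O$ with times in the window $[t,t+m)$, and put $S_\emptyset=0$.
The \emph{shape} of the window is the translate of $O_{t,m}$ to $[0,m)$. For
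each $m$ there are finitely many shapes and at most $mn$ nonempty windows.

\begin{lem}\label{lem:score}
The likelihood $L_O$ is positive and continuously differentiable in
$\theta$. For all $\theta\in\cK$, all patterns $O$, and all $m\ge1$,
\begin{equation}
\E|S_O|^2\le Cn,\qquad \E|S_O-S_O^m|^2\le\frac{Cn}{m},
\qquad\text{where }S_O^m=\frac1m\sum_{t\in\mathbb Z}S_{O_{t,m}}
\label{eq:local}
\end{equation}
and $C$ does not depend on $m$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:score}.
\end{IEEEproof}

\section{Estimators for the Student's $t$ VAR Model}\label{sec:est}

Our first estimator maximizes the likelihood after averaging it over a ball
of radius $n^{-1/2}$:
\begin{equation}
\hat\theta\in\underset{\vartheta\in\cK}{\arg\max}
\int_{\{\vartheta'\in\cK:\,|\vartheta'-\vartheta|\le n^{-1/2}\}}
L_O(\vartheta')\dd\vartheta' .
\label{eq:ml}
\end{equation}
The averaging prevents very narrow peaks from deciding the estimate. The
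second estimator avoids the likelihood and uses only \eqref{eq:cf}. It has two
steps and one integer tuning parameter $m$.

\subsection{Initialization step}

Fix an enumeration $(B_j,u_j)_{j\ge1}$ of all sets $B$ of one or two entries,
up to translation, together with all frequencies $u\in\mathbb Q^{B}$. Let
$N_j$ be the number of occurrences of $B_j$ in $O$. Let $\hat\phi_j$ be the
average of $e^{\ii u_j^\top y_B}$ over these occurrences $B$. Define
\begin{equation}
\mathcal D(\vartheta)=\sum_{j\le\log n,\ N_j\ge n^{1/4}}
2^{-j}\bigl|\hat\phi_j-\phi_\vartheta(B_j,u_j)\bigr| .
\label{eq:init}
\end{equation}
The initial value $\theta^{(0)}$ minimizes $\mathcal D$ over the first $n$
points of a fixed dense sequence in $\cK$.

\subsection{Scoring step}

Consider every window length $w\le m$, every nonempty shape $B$ of that
length, and every $u\in\mathbb Q^B$ whose numerators and denominators are at
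most $m$ in absolute value. Let $H$ be the vector of real and imaginary parts
of the sums
\begin{equation}
\sum_{t:\ O_{t,w}\text{ has shape }B}\exp\bigl(\ii u^\top y_{O_{t,w}}\bigr).
\label{eq:H}
\end{equation}
The dimension of $H$ does not depend on the pattern. Put
$M(\vartheta)=\E_\vartheta H$, let $J(\vartheta)$ be the Jacobian of $M$, and
put $V(\vartheta)=\Cov_\vartheta(H)$. Let $V^\flat$ be obtained from $V$ by
keeping only the covariances between windows whose starting times differ by
at most $\log n$. All these quantities are given by \eqref{eq:cf}. With $J$
and $V^\flat$ evaluated at $\theta^{(0)}$, set
\begin{equation}
W=\Bigl(V^\flat+\frac nm\Id\Bigr)^{-1},\qquad Q=(J^\top WJ)^{-1}J^\top W .
\label{eq:Q}
\end{equation}
The procedure is listed in Algorithm~\ref{alg}. If an inverse does not exist
or an iterate leaves $\cK$, it returns $\theta^{(0)}$.

\begin{algorithm}[tbh]
\caption{Characteristic Function Scoring for Student's $t$ VAR($p$)}
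\label{alg}
\begin{algorithmic}[1]
\STATE Initialization: compute $\theta^{(0)}$ from \eqref{eq:init}.
\STATE Compute $H$ from \eqref{eq:H} and $Q$ from \eqref{eq:Q}.
\FOR{$k=0,1,\ldots,\lceil\log n\rceil$}
\STATE Scoring: $\theta^{(k+1)}=\theta^{(k)}+Q\bigl(H-M(\theta^{(k)})\bigr)$.
\ENDFOR
\STATE Return the last iterate $\tilde\theta_m$.
\end{algorithmic}
\end{algorithm}

Suppose that the observations are sorted by time. The initialization treats
at most $\log n$ statistics at $n$ points. Forming $H$ takes $O(n)$
operations, and $V^\flat$ involves $O(n\log n)$ pairs of windows. For fixed
$m$, $N$, and $p$, the total cost is thus $O(n\log n)$ elementary operations
and evaluations of \eqref{eq:cf} or its gradient. Each evaluation involves at
most $2mN$ entries and a geometrically convergent series. The number of
missing entries does not enter the count.

\section{Convergence}\label{sec:conv}

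In this section, $O$ runs through an arbitrary sequence of $\delta$-balanced
patterns with $n\to\infty$, where $\delta>0$ is fixed. The patterns need not
be nested, and no frequency of gaps needs to converge. Since the sequence is
arbitrary, the limits below are uniform over $\delta$-balanced patterns.
Probabilities are taken under the true parameter $\theta$, and we write
\[
\Delta=n^{-1/2}S_O(\theta),\qquad \cI=n^{-1}I_O(\theta).
\]
For regular $\theta$, Theorem~\ref{thm:info} shows that the eigenvalues of
$\cI$ stay between two positive constants.

\begin{thm}\label{thm:eff}
Let $\theta$ be a regular interior point of $\cK$, and let the patterns be
$\delta$-balanced with $n\to\infty$.
\begin{itemize}
\item[(a)] The vector $\cI^{-1/2}\Delta$ converges in law to
$\mathcal N(0,\Id)$. For every bounded sequence $u\in\mathbb R^d$,
\[
\log\frac{L_O(\theta+u/\sqrt n)}{L_O(\theta)}
=u^\top\Delta-\tfrac12u^\top\cI u+o_P(1).
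\]
\item[(b)] There is a random $\hat g\in\cG$ such that the estimator
\eqref{eq:ml} satisfies
\[
\sqrt n\,(\hat g\hat\theta-\theta)=\cI^{-1}\Delta+o_P(1).
\]
In particular, $I_O(\theta)^{1/2}(\hat g\hat\theta-\theta)$ converges in law
to $\mathcal N(0,\Id)$.
\item[(c)] Suppose that for each $g\ne\Id$ the number of occurrences of some
fixed $g$-split pair tends to infinity. Then (b) holds with $\hat g=\Id$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:eff}.
\end{IEEEproof}

Part (a) is local asymptotic normality. Along any subsequence on which $\cI$
converges, the convolution and local asymptotic minimax theorems
\cite[Ch.~II]{ih} identify the limit law in (b) as optimal. This is the sense
in which $\hat\theta$ attains the Cram\'er--Rao bound $I_O(\theta)^{-1}$.

\begin{thm}\label{thm:alg}
Let $\theta$ be a regular interior point of $\cK$ and let $\delta>0$. There
are an integer $m_0$ and numbers $\eta_m\to0$, independent of the patterns,
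with the following property. For every fixed $m\ge m_0$ and every sequence
of $\delta$-balanced patterns with $n\to\infty$, there is a random
$\tilde g\in\cG$ such that the output of Algorithm~\ref{alg} satisfies
\[
\sqrt n\,(\tilde g\tilde\theta_m-\theta)=\cI^{-1}\Delta+R_{n,m}+o_P(1),
\qquad \E|R_{n,m}|^2\le\eta_m .
\]
If for each $g\ne\Id$ some fixed $g$-split pair eventually has at least
$n^{1/4}$ occurrences, then one can take $\tilde g=\Id$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:alg}.
\end{IEEEproof}

\subsection*{Particular Cases}

For $N=1$, every pattern is $1$-balanced. The only sign change is
$\Phi_j\mapsto(-1)^j\Phi_j$, and the split pairs are those at an odd lag. In
the stationary AR(1) model with $\Phi_1\ne0$ and $\nu>2$, the parameters
$(\mu,|\Phi_1|,\Sigma,\nu)$ can thus be estimated efficiently, at rate
$\sqrt n$, from \emph{any} $n$ observation times.

The Gaussian AR(1) model is very different. Even when the mean and the
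marginal variance are known, two successive observations at lag $k$
contribute only
\[
k^2\Phi_1^{2k-2}\,\frac{1+\Phi_1^{2k}}{(1-\Phi_1^{2k})^2}
\]
to the information about $\Phi_1$. For successive lags $1,2,3,\ldots$, the
total information stays bounded. In the Student's $t$ model it grows
linearly.

Next, suppose that each entry of a record of length $T$ is kept
independently with probability $\varrho_T$, where $T\varrho_T\to\infty$. The
pattern is $1/(2N)$-balanced with probability tending to one. At each regular
parameter, the error up to signs is therefore $O_P((T\varrho_T)^{-1/2})$. This
includes the range $\varrho_T=o(T^{-1/2})$, in which, with probability tending
to one, no two observations lie within any fixed distance of each other.

Finally, some exceptional set is necessary. If an AR(1) series is observed at
even times only, then \eqref{eq:sym} makes the likelihood even in $\Phi_1$.
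The information is then singular at $\Phi_1=0$.

\section{Conclusions}\label{sec:concl}

For regular Student's $t$ autoregressions with $\nu>2$ and balanced patterns
independent of the series, the order of the Fisher information is set by the
number of observations alone. Their positions affect only the constant and a
finite set of signs. Up to these signs, the resulting bound is attained by
locally averaged ML and approached by Algorithm~\ref{alg}.

The results are uniform in the pattern but pointwise in the parameter. The
constants are not explicit, and they can be expected to be poor for nearly
Gaussian innovations. The constant in the cost of Algorithm~\ref{alg} grows
at least exponentially with $mN$, and we have not studied its finite-sample
performance. We do not prove efficiency of the maximizer of the unaveraged
likelihood, and we do not treat $\nu\le2$.

\appendices

\section{Proof for Lemmas \ref{lem:forget} and \ref{lem:score}}

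On $\cK$ we have $|\Psi_j|+|\nabla_\theta\Psi_j|\le C\rho^j$, and
$\|y_t\|_q\le C$ for $1\le q<\nu_\cK$. We begin with a concentration bound
that does not depend on the observation times.

\begin{lem}\label{lem:conc}
Fix $m$. Let $\mathcal T$ be a set of $k$ times, and let
$F=\sum_{t\in\mathcal T}f_t(y_t,\ldots,y_{t+m-1})$, where each $f_t$ is real,
$1$-Lipschitz, and bounded by $1$. Then
$\Pb(|F-\E F|>x)\le2e^{-cx^2/k}$ for all $x>0$ and $\theta\in\cK$, where $c$
depends only on $\cK$ and $m$.
\end{lem}
\begin{IEEEproof}
Let $D_s$ be the martingale difference of $F$ obtained by revealing
$\varepsilon_s$ after all earlier innovations. Resampling $\varepsilon_s$
gives
\[
|D_s|\le B_s:=C\sum_{t\in\mathcal T,\ t>s-m}
\min\{1,\rho^{t-s}(1+|\varepsilon_s|)\}.
\]
Thus $B_s\le C+C\log(1+|\varepsilon_s|)$. Also
$B_s\le Cz_s(1+|\varepsilon_s|)^{1/2}$, where
$z_s=\sum_{t\in\mathcal T,\,t>s-m}\rho^{(t-s)/2}$ satisfies $z_s\le C$ and
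$\sum_sz_s\le Ck$. Since $\E|\varepsilon_s|^2\le C$, for $|\xi|$ below a fixed
constant we obtain
\[
\E[e^{\xi D_s}|\varepsilon_{s-1},\varepsilon_{s-2},\ldots]
\le1+\xi^2\E[B_s^2e^{|\xi|B_s}]\le e^{C\xi^2z_s^2}.
\]
Hence $\E e^{\xi(F-\E F)}\le e^{C\xi^2k}$. Only $x\le2k$ matters, so after
enlarging $C$ we may take $\xi=\pm x/(2Ck)$ in Markov's inequality.
\end{IEEEproof}

\subsection{Proof for Lemma \ref{lem:forget}}\label{app:forget}

Put $G=\E[F|y_O]-\E[F|y_{O'}]$, and assume first that $F$ is real with
$|F|\le1$. The blocks $X_k=(y_{t+(k-1)p+1},\ldots,y_{t+kp})$ form a Markov
chain with a positive transition density $\Pi(x,z)$. The logarithm of the
$t$ density has a bounded gradient. Therefore
\begin{equation}
|\log\Pi(x,z)-\log\Pi(x',z)|\le C|x-x'|\quad\text{for all }x,x',z.
\label{eq:lip}
\end{equation}
Let $k$ run over a finite interval that covers $O$ and extends beyond
$[t-r,t+r]$ on both sides. Given $y_{O'}$, let $X'$ be a conditionally
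independent copy of $X$. Both copies have the stationary law, and they agree
on $O'$. Since $\E[G|y_{O'}]=0$,
\begin{equation}
\E G^2=\E\bigl[(F(X)-F(X'))\,G(X)\bigr].
\label{eq:dup}
\end{equation}

For the link $k$ between blocks $k-1$ and $k$, define
\[
\omega_k=\Pi(X_{k-1},X_k)\Pi(X'_{k-1},X'_k),\qquad
\tilde\omega_k=\Pi(X'_{k-1},X_k)\Pi(X_{k-1},X'_k).
\]
Given both copies, mark the links independently as \emph{cut} with
probabilities $\min(1,\tilde\omega_k/\omega_k)$. Consider the joint density of
the common entries $y_{O'}$, the other entries of both copies, and the marks.
Link $k$ contributes the factor $\min(\omega_k,\tilde\omega_k)$ if it is cut,
and $(\omega_k-\tilde\omega_k)_+$ otherwise. The remaining factor depends only
on $y_{O'}$ and the first block of each copy.

Let $l=\lfloor r/p\rfloor-1$, which we may assume positive. Let $\mathcal E$
be the event that some link in $[-l,-1]$ and some link in $[1,l]$ are cut. On
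$\mathcal E$, let $k_-$ and $k_+$ be the innermost such links, and exchange
$X_k$ with $X'_k$ for $k_-\le k<k_+$. This interchanges $\omega_k$ and
$\tilde\omega_k$ at the two cuts and leaves them unchanged at every other
link. It is therefore a measure-preserving involution of $\mathcal E$. It
does not change $G(X)$, because the exchanged blocks lie in $[t-r,t+r]$,
where the observed entries of the two copies agree. It reverses the sign of
$F(X)-F(X')$, because $F$ depends only on blocks $-1$ and $0$. So
$\mathcal E$ contributes zero to \eqref{eq:dup}, and
$\E G^2\le4\Pb(\mathcal E^c)$.

Choose $R\ge1$ with $\E|X_k|\le R/8$ on $\cK$, and apply Lemma~\ref{lem:conc}
to $\min(1,|X_{k-1}|/R)$ for each copy. Outside an event of probability
$Ce^{-cl}$, at least $l/2$ links on each side satisfy
$|X_{k-1}|,|X'_{k-1}|\le R$. By \eqref{eq:lip}, each of these links is cut with
probability at least $e^{-4CR}$. Hence $\Pb(\mathcal E^c)\le C\rho^r$. As
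$|G|\le2$, we get $\|G\|_q\le C\rho^r$.

For general $F$ with $\|F\|_{q'}=1$, truncation at level $b$ gives
$\|G\|_q\le C\rho^rb+2b^{1-q'/q}$. Taking $b=\rho^{-r/2}$ completes the
proof.\hfill\IEEEQEDclosed

We record one consequence. Let $F_1$ and $F_2$ depend on finitely many entries
at times at most $t$ and at least $t+k$, respectively. For $q>2$,
\begin{equation}
|\Cov(F_1,F_2)|\le C\rho^k\|F_1\|_q\|F_2\|_q .
\label{eq:mix}
\end{equation}
Indeed, the Markov property lets us replace $F_2$ by its conditional
expectation given $y_{t+k},\ldots,y_{t+k+p}$. We then apply
Lemma~\ref{lem:forget} with exponents $2$ and $q$, with $O$ the entries on
which $F_1$ depends, and with $O'=\emptyset$.

\subsection{Proof for Lemma \ref{lem:score}}\label{app:score}

\emph{Smoothness.} Uniformly on $\cK$,
\begin{equation}
\sqrt{2x}-C\le h(x)\le C\sqrt x,\qquad
0<h'(x)\le C\min(1,x^{-1/2}),\qquad|\partial_\alpha h(x)|\le Cx .
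\label{eq:h}
\end{equation}
The lower bound follows from $\tau/2+x/\tau\ge\sqrt{2x}$. For $x\ge1$, the
upper bound follows by restricting $\tau$ to $[\sqrt x,2\sqrt x]$. The
function $h$ is strictly increasing and concave, with $h(0)=0$ and
$h'(0)=1/(\alpha-1)$. This gives the upper bound for $x\le1$ and the bounds on
$h'$. Finally, $\partial_\alpha h=\E\log\tau-\tilde\E\log\tau$, where
$\tilde\E$ denotes expectation under the law tilted by $e^{-x/\tau}$. This is
$O(x)$ for $x\le1$, because $\E[\tau^{-1}(1+|\log\tau|)]\le C$. For $x\ge1$,
Jensen's inequality gives
$\tilde\E|\log\tau|\le\log\tilde\E(\tau+\tau^{-1})\le h(x)+C$.

The map $u\mapsto(\sum_{t\ge s}\Psi_{t-s}^\top u_t)_s$, with $s$ in the time
span of $O$, is injective because $\Psi_0=\Id$. By \eqref{eq:cf} and
\eqref{eq:h}, $\phi_\theta(O,u)$ is continuously differentiable in $\theta$,
and $|\phi_\theta|+|\nabla\phi_\theta|\le C_Oe^{-c_O|u|}$. Fourier inversion
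shows that $L_O$ is continuous in the data and continuously differentiable in
$\theta$. It is positive, because the innovations in the time span of $O$
contribute an independent summand to $y_O$ whose density is bounded below on
bounded sets.

\emph{A formula for the score.} Let $s_t$ be the gradient in $\theta$ of the
conditional log-density of $y_t$ given its past. It has conditional mean
zero, and $|s_t|\le C(1+|y_{t-p}|+\cdots+|y_t|)$. Fix $q\in(2,\nu_\cK)$ and
put $\xi_t(O)=\E[s_t|y_O]$. Let $d_1(t)$ be the distance from $t$ to the times
in $O$. Since $\xi_t(\emptyset)=0$, Lemma~\ref{lem:forget} gives
$\|\xi_t(O)\|_q\le C\rho^{d_1(t)}$. We claim that
\begin{equation}
S_O=\sum_{t\in\mathbb Z}\xi_t(O).
\label{eq:fisher}
\end{equation}
Start the recursion \eqref{eq:model} with $y_t=\mu$ for $t\le-b$. For this
process, differentiating the finite-dimensional density gives
$\nabla\E e^{\ii u^\top y_O}=\sum_{t>-b}\E[e^{\ii u^\top y_O}s_t]$. As
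$b\to\infty$, the left side converges to $\nabla\phi_\theta(O,u)$ by
\eqref{eq:cf} and \eqref{eq:h}. On the right, the terms after the last
observation time vanish. Given all innovations other than $\varepsilon_t$,
the mean of $s_t$ is zero. Resampling $\varepsilon_t$ therefore bounds the
$t$-th term by $C_{O,u}\rho^{|t|}$. By dominated convergence, the identity
holds for the stationary process with the sum over all $t$. Uniqueness of
Fourier transforms proves \eqref{eq:fisher}.

For a fixed pattern $B$, formula \eqref{eq:fisher} bounds $S_B$ in $L^{q'}$ for
every $q'<\nu_\cK$, uniformly on $\cK$. Let $f$ be a bounded function of
$y_B$. By Scheff\'e's lemma and uniform integrability,
$\E_\theta|S_B(\theta)-f|^q$ and $\E_\theta[fS_B(\theta)^\top]$ are continuous
in $\theta$. Fubini's theorem and \eqref{eq:fisher} then give
\begin{equation}
\nabla\E_\theta f=\E_\theta[fS_B^\top],\qquad
S_B=\E[S_O|y_B]\quad\text{for }B\subset O.
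\label{eq:ident}
\end{equation}

\emph{The two bounds.} Suppose that centered variables $\zeta_t$ satisfy
$\|\zeta_t\|_q\le C$. Suppose also that $\|\zeta_t-\zeta_t^r\|_q\le C\rho^r$
for all $r$, where $\zeta_t^r$ is a function of $y_{t-r},\ldots,y_{t+r}$.
Taking $r=\lfloor|t-t'|/3\rfloor$ and using \eqref{eq:mix} gives
$|\Cov(\zeta_t,\zeta_{t'})|\le C\rho^{|t-t'|}$. This covariance is also at most
$C\|\zeta_t\|_q$. The geometric mean of the two bounds yields
\begin{equation}
\E\Bigl|\sum_t\zeta_t\Bigr|^2\le C\sum_t\|\zeta_t\|_q^{1/2}.
\label{eq:var}
\end{equation}
With $\zeta_t=\xi_t(O)$, we get $\E|S_O|^2\le C\sum_t\rho^{d_1(t)}\le Cn$.

Next fix an offset $a\in\{0,\ldots,m-1\}$. Put $B_k=O_{a+km,m}$ and
$\zeta_t=\xi_t(O)-\sum_k\xi_t(B_k)$. Define $\zeta_t^r$ by restricting $O$ and
all $B_k$ to $[t-r,t+r]$. By Lemma~\ref{lem:forget}, this changes
$\xi_t(B_k)$ by at most $C\rho^{\max(r,r_k)}$ in $L^q$, where $r_k$ is the
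distance from $t$ to the $k$-th window. Summing over $k$ and enlarging $\rho$
gives $\|\zeta_t-\zeta_t^r\|_q\le C\rho^r$, uniformly in $m$.

Let $d_2(t)$ be the distance from $t$ to $a+m\mathbb Z$. If
$r<\max(d_1(t),d_2(t))$, then $[t-r,t+r]$ either misses $O$ or lies in a
single window, so $\zeta_t^r=0$. Thus \eqref{eq:var} gives
\[
\E\Bigl|S_O-\sum_kS_{B_k}\Bigr|^2\le C\sum_t\rho^{d_1(t)+d_2(t)} .
\]
For each $t$, the average of $\rho^{d_2(t)}$ over the offsets is at most
$C/m$. The average of $\sum_kS_{B_k}$ is $S_O^m$. Jensen's inequality
completes the proof of \eqref{eq:local}.\hfill\IEEEQEDclosed

\section{Proof for Theorem \ref{thm:info}}\label{app:info}

We need two intermediate lemmas. The first recovers unordered weights, and
the second puts them in order.

\begin{lem}\label{lem:mellin}
Let $(x_j)$ be positive and bounded, and let $\sum_j|c_j|x_j^{-1/2}<\infty$. If
$\sum_jc_jh'(x_jx)=0$ for all $x>0$, then $\sum_{j:\,x_j=b}c_j=0$ for every
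$b>0$.
\end{lem}
\begin{IEEEproof}
By \eqref{eq:h}, $\int_0^\infty h'(x)x^{z-1}\dd x$ is finite and positive for
$0<z<1/2$. Integrating the hypothesis against $x^{z-1}$ gives
$\sum_jc_jx_j^{-z}=0$ for these $z$. The sum is analytic for
$\operatorname{Re}z<1/2$, so it also vanishes at $z=0,-1,-2,\ldots$. The
finite signed measure with masses $c_j$ at the points $x_j$ has bounded
support and vanishing moments. It is therefore zero.
\end{IEEEproof}

\begin{lem}\label{lem:rec}
Let $a_j=\sum_{k=1}^{\ell}A_k\beta_k^j\ge0$ for $j\ge0$, with $a_0>0$,
$A_k\ne0$, and $0<|\beta_k|<1$. Assume that no ratio $\beta_k/\beta_l$ with
$k\ne l$ is a root of unity.
\begin{itemize}
\item[(i)] For all $j$ outside a set of density zero, $a_j$ is positive and
differs from every other term.
\item[(ii)] Let $b_j\ge0$, with $b_0>0$, satisfy a monic linear recurrence of
order $\ell$ whose roots lie in the open unit disc. If the positive terms of
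$(a_j)$ and $(b_j)$ form the same multiset, then $a_j=b_j$ for all $j$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
\emph{Step 1: size of most terms.} Call $c_j=\sum_kP_k(j)\gamma_k^j$
nondegenerate if the polynomials $P_k$ and the bases $\gamma_k$ are nonzero
and no ratio of two bases is a root of unity. Let $r=\max_k|\gamma_k|$, and let
$\kappa$ be the largest degree among the terms with $|\gamma_k|=r$. We claim
that for every $\eta>0$,
\begin{equation}
C_\eta^{-1}\le\frac{|c_j|}{j^\kappa r^j}\le C_\eta
\quad\text{outside a set of upper density at most }\eta .
\label{eq:size}
\end{equation}
We have $c_j/(j^\kappa r^j)=\sum_kf_kz_k^j+o(1)$, where the sum is over the
leading terms, $f_k\ne0$, and $z_k=\gamma_k/r$. The points $(z_k^j)_k$ are
equidistributed in a closed subgroup of a torus. Its finitely many connected
components correspond to residue classes of $j$. By Vandermonde's
determinant, $\sum_kf_kz_k^j$ cannot vanish on a whole residue class. The
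analytic function $x\mapsto\sum_kf_kx_k$ is thus not identically zero on any
component, and its zero set has Haar measure zero. Equidistribution now gives
\eqref{eq:size}.

\emph{Step 2: many equalities force an identity.} Let $(b_j)$ satisfy the
recurrence hypothesis of (ii). Let $E$ have positive upper density, and let
$\pi$ be an injection on $E$ with $b_{\pi(j)}=a_j>0$. We claim that there are
$j\in E$ and integers $q,q'\ge1$ with
\begin{equation}
a_{j+qk}=b_{\pi(j)+q'k}\quad\text{for all }k\ge0 .
\label{eq:ap}
\end{equation}
Put $r_a=\max_k|\beta_k|$. By \eqref{eq:size}, we can shrink $E$, keeping
positive upper density, so that $a_j\asymp r_a^j$ on $E$. Since $(b_j)$ decays
exponentially, $\pi(j)\le C_1j$ for large $j\in E$. Split the indices of
$(b_j)$ into finitely many residue classes, on each of which the sequence is
eventually zero or eventually nondegenerate. The preimage under $\pi$ of a
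set of upper density $\eta$ has upper density at most $C_1\eta$. Applying
\eqref{eq:size} to each class and shrinking $E$ again, we may therefore assume
\[
r_a^j\asymp\pi(j)^\kappa r^{\pi(j)}\quad\text{on }E
\]
for some $\kappa\ge0$ and $r\in(0,1)$. In particular, $\pi(j)\asymp j$.

Put $\sigma=\log r_a/\log r>0$. On $E\cap[2^s,2^{s+1})$, the values
$\pi(j)-\sigma j$ lie in an interval whose length is bounded independently of
$s$. For infinitely many $s$, a fixed positive fraction of the integers in
$[2^s,2^{s+1})$ thus belong to $E$ and have $\pi(j)-\sigma j$ in one interval
of length $1/3$. Szemer\'edi's theorem \cite{szemeredi} states that a subset of
fixed positive density in a sufficiently long integer interval contains an
arithmetic progression of any prescribed length. Take one of length $2\ell$,
with first term $j$ and step $q$. Along it, the second differences of $\pi$
are integers of absolute value at most $2/3$, so they vanish. Hence $\pi$ has
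a constant step $q'$. We have $q'\ge\sigma q-1/3$, and $q'\ne0$ by
injectivity, so $q'\ge1$. The difference of the two sides of \eqref{eq:ap}
satisfies a monic recurrence of order $2\ell$ and begins with $2\ell$ zeros.
This proves \eqref{eq:ap}.

\emph{Step 3: proof of (i).} The zeros of $(a_j)$ have density zero by
\eqref{eq:size}. Suppose that the indices of repeated positive values have
positive upper density. Let $\pi$ permute each finite class of equal values
cyclically, and apply Step 2 with $b=a$. Comparing the largest moduli of the
bases in \eqref{eq:ap} gives $q=q'$. Comparing coefficients then gives
$\beta_1^j=\beta_1^{\pi(j)}$. Thus $\pi(j)=j$, a contradiction.

\emph{Step 4: proof of (ii).} Let $\pi$ match the positive terms bijectively.
As a function of $k$, the left side of \eqref{eq:ap} involves $\ell$ distinct
nonzero bases. Hence $b_j=\sum_{l=1}^\ell B_l\gamma_l^j$ for all $j\ge0$, with
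$B_l\ne0$ and, after relabeling, $\gamma_l^{q'}=\beta_l^q$. So $(b_j)$ is
nondegenerate. By \eqref{eq:size} and the bound $a_j\le Cr_a^j$, we have
$|\{j:a_j>x\}|\sim\log x/\log r_a$ as $x\to0$, and similarly for $(b_j)$. The
two counts are equal, so $\max_l|\gamma_l|=r_a$. Therefore $q=q'$ in every
identity of the form \eqref{eq:ap}.

Each $\gamma_l/\beta_l$ is now a root of unity, and by nondegeneracy this
property fixes the labeling. Every identity \eqref{eq:ap} thus implies
\begin{equation}
A_l\beta_l^j=B_l\gamma_l^{\pi(j)}\quad\text{for all }l.
\label{eq:coef}
\end{equation}
The indices $j$ satisfying \eqref{eq:coef} have density one, since otherwise
Step 2 would apply to the remaining ones. Taking moduli shows that
$\pi(j)-j$ equals a constant $j_0$ on this set. The set contains two
consecutive integers, so $\gamma_l=\beta_l$. It follows that $b_{j+j_0}=a_j$
whenever both indices are nonnegative. Finally, $\sum_ja_j=\sum_jb_j$ and
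$a_0,b_0>0$ force $j_0=0$.
\end{IEEEproof}

\subsection{Almost every parameter is regular}

Condition (R1) asks that the determinant of the companion matrix be nonzero,
together with countably many products of the form
$\prod(\lambda_k\lambda_l-\zeta\lambda_{k'}\lambda_{l'})$. Here $\zeta$ is a
root of unity, and the product is over all relabelings of the eigenvalues.
Each of these is a polynomial in the $\Phi_j$. None is identically zero,
because complex diagonal $\Phi_j$ realize every spectrum. So (R1) holds almost
everywhere.

Given (R1), the $i$-th entries of all $v_k$ are nonzero exactly when the
observability determinant of coordinate $i$ is nonzero. This polynomial is
nontrivial: take diagonal $\Phi_j$ satisfying (R1) and conjugate them by an
invertible matrix without zero entries. The companion form is controllable,
so $w_k\ne0$. Then $w_k^\top\Sigma w_l$ is a nonzero linear form in the
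symmetric matrix $\Sigma$. Fubini's theorem gives (R2) almost everywhere.

The set $\Theta$ is connected, as one sees by scaling $\Phi_j$ to $x^j\Phi_j$
for $0\le x\le1$. Each covariance is analytic on $\Theta$. It is positive when
$\Phi_1=\Id/2$, the other $\Phi_j$ vanish, and $\Sigma$ has positive entries.
Hence (R3) holds almost everywhere.

\subsection{Proof of (a)}

Let $\theta$ be regular. Put $\kappa_{kl}=w_k^\top\Omega w_l$ and
$\ell=Np(Np+1)/2$, and normalize $v_{k,1}=1$. For coordinate $i$, the weights
\eqref{eq:aj} are
\begin{equation}
a_j=\sum_{k,l}v_{k,i}v_{l,i}\kappa_{kl}(\lambda_k\lambda_l)^j .
\label{eq:spec}
\end{equation}
By (R1) and (R2), they satisfy the hypotheses of Lemma~\ref{lem:rec}. Let
$(b_j)$ be the corresponding weights of $\theta'$. The companion matrix of
$\theta'$ acts by congruence on the $\ell$-dimensional space of symmetric
matrices. By the Cayley--Hamilton theorem, $(b_j)$ satisfies a monic
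recurrence with the $\ell$ roots $\lambda'_k\lambda'_l$, $k\le l$.

The marginal laws give $\mu'=\mu$. They also give $\nu'=\nu$, because for
$q\ge1$ the moment $\E|y_{0,i}|^q$ is finite exactly when $q<\nu$. Thus
$\sum_jh(a_jx)=\sum_jh(b_jx)$ for all $x>0$. Differentiating in $x$ and
applying Lemma~\ref{lem:mellin} shows that the positive terms form the same
multiset. Lemma~\ref{lem:rec} gives $a_j=b_j$ for all $j$ and every coordinate.

In particular, the products $\lambda_k\lambda_l$ and $\lambda'_k\lambda'_l$,
$k\le l$, form the same set of $\ell$ nonzero numbers. Consider the group
generated by all these eigenvalues, modulo roots of unity. It is free
abelian, so it can be totally ordered. In an ordered abelian group, elements
$x_1\le x_2\le\cdots$ are determined by the multiset of sums $x_k+x_l$,
$k\le l$. Indeed, the smallest sum is $2x_1$, and after the sums of
$x_1,\ldots,x_k$ are removed, the smallest is $x_1+x_{k+1}$. After
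relabeling, we thus have $\lambda'_k=\zeta_k\lambda_k$ with roots of unity
$\zeta_k$. By (R1), $\zeta_k\zeta_l=1$ for all $k\le l$. So all $\zeta_k$ equal
one sign $\varsigma$.

Comparing coefficients in \eqref{eq:spec} gives
$v'_{k,i}v'_{l,i}\kappa'_{kl}=v_{k,i}v_{l,i}\kappa_{kl}\ne0$. We may normalize
$v'_{k,1}=1$. Then $\kappa'_{kl}=\kappa_{kl}$, and $v'_k=Dv_k$ for a single
diagonal sign matrix $D$. The companion matrix has the eigenbasis
$(v_k,\lambda_k^{-1}v_k,\ldots,\lambda_k^{1-p}v_k)$. Hence the pairs
$(\lambda_k,v_k)$ determine the $\Phi_j$, and
$\Omega=\sum_{k,l}\kappa_{kl}v_kv_l^\top$. It follows that
$\Phi'_j=\varsigma^jD\Phi_jD$ and $\Omega'=D\Omega D$, which proves (a).

\subsection{Proof of (b)}

We first prove an infinitesimal version of (a). Let a dot denote a
directional derivative at $\theta$, and suppose that it annihilates all
one-dimensional marginal characteristic functions. Then $\dot\mu=0$, and for
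every coordinate,
\begin{equation}
\dot\alpha\sum_j\partial_\alpha h(a_jx)+x\sum_j\dot a_jh'(a_jx)=0,\qquad x>0 .
\label{eq:lin}
\end{equation}
Since $a_j$ is the squared norm of a row of $\Psi_j\Omega^{1/2}$, we have
$|\dot a_j|\le C\rho^j\sqrt{a_j}$. Terms with $a_j=0$ can thus be dropped.

Put $k=\lfloor\alpha\rfloor+1\ge2$ and
\[
G_l(x)=\E[\tau^{-l}e^{-x/\tau}]
=\frac1{\Gamma(\alpha)}\int_0^\infty\tau^{\alpha-l-1}e^{-\tau-x/\tau}\dd\tau .
\]
Let $x\to0$. Then $G_0\to1$, and for $l<k$ both $G_l$ and $\partial_\alpha G_l$
are $O(\log^2x)$. Substituting $\tau=xv$ gives
\[
G_k\sim c_\alpha x^{\alpha-k},\qquad
\partial_\alpha G_k\sim c_\alpha x^{\alpha-k}\log x,\qquad
G_{k+1}=O(x^{\alpha-k-1}),
\]
where $c_\alpha=\Gamma(k-\alpha)/\Gamma(\alpha)$. Since $h=-\log G_0$ and
$G_l'=-G_{l+1}$, the function $(-1)^{l+1}h^{(l)}$ equals $G_l/G_0$ plus a
polynomial in $G_1/G_0,\ldots,G_{l-1}/G_0$, in which the indices of each
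monomial sum to $l$. The same three estimates therefore hold for
$(-1)^{k+1}h^{(k)}$, its $\alpha$-derivative, and $h^{(k+1)}$.

Differentiate \eqref{eq:lin} $k$ times in $x$. These estimates make the
differentiated series converge locally uniformly for $x>0$, so we may do this
term by term. As $x\to0$, the second sum contributes
$O(x^{\alpha-k}\sum_j|\dot a_j|a_j^{\alpha-1})=O(x^{\alpha-k})$. Divide by
$x^{\alpha-k}\log x$. Dominated convergence gives
$\dot\alpha c_\alpha\sum_ja_j^\alpha=0$, so $\dot\alpha=0$.

Lemma~\ref{lem:mellin} now gives $\sum_{j:\,a_j=b}\dot a_j=0$ for all $b>0$. By
Lemma~\ref{lem:rec}(i), $\dot a_j=0$ on a set of density one, and hence at
$2\ell$ consecutive indices. Simple eigenvalues and their normalized
eigenvectors are smooth in $\theta$. Writing \eqref{eq:spec} as
$\sum_lA_l\beta_l^j$, we have
$\dot a_j=\sum_l(\dot A_l+jA_l\dot\beta_l/\beta_l)\beta_l^j$. The $2\ell$
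consecutive zeros force $\dot A_l=\dot\beta_l=0$ for all $l$. This gives, in
turn, $\dot\lambda_k=0$, $\dot\kappa_{kl}=0$, and $\dot v_k=0$. The
reconstruction at the end of the proof of (a) is smooth, so $\dot\Phi_j=0$ and
$\dot\Omega=0$. The direction is therefore zero.

Let $U\subset\mathbb Q$ be finite, and assume $n_{\min}\ge1$, since otherwise
the lower bound is trivial. Let $Y$ collect the real and imaginary parts of
\[
\frac1{n_i}\sum_{t:\,(t,i)\in O}e^{\ii uy_{t,i}},\qquad 1\le i\le N,\quad u\in U .
\]
Its mean $\bar Y(\vartheta)$ is $\cG$-invariant and does not depend on $O$. By
the infinitesimal statement and continuity in $u$, we can choose $U$ so that
the Jacobian $J_Y$ of $\bar Y$ at $\theta$ has full column rank. Then
\begin{equation}
|\bar Y(\vartheta)-\bar Y(\theta)|\ge c_0\dist(\vartheta,\cG\theta)
\label{eq:sep}
\end{equation}
near $\cG\theta$, for some $c_0>0$. By (a) and compactness, adding finitely
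many frequencies and decreasing $c_0$ makes \eqref{eq:sep} hold on all of
$\cK$.

Lemma~\ref{lem:conc} gives $\E|Y-\bar Y(\theta)|^2\le C/n_{\min}$. For
$v\in\mathbb R^d$, \eqref{eq:ident} and the Cauchy--Schwarz inequality give
\[
c|v|^2\le|J_Yv|^2=\bigl|\E[(Y-\bar Y(\theta))S_O^\top v]\bigr|^2
\le\frac{C}{n_{\min}}\,v^\top I_Ov .
\]
This is the lower bound in (b). The upper bound is part of
Lemma~\ref{lem:score}.\hfill\IEEEQEDclosed

\section{Proof for Theorems \ref{thm:eff} and \ref{thm:alg}}

Both proofs approximate the score by a sum of bounded local statistics.

\begin{lem}\label{lem:trig}
For every $\epsilon>0$ there are a length $w$, a neighborhood $\mathcal U$ of
$\theta$, and $\mathbb R^d$-valued trigonometric polynomials $f_B$ with
rational frequencies, one for each nonempty shape $B$ of length $w$, with the
following property. For a pattern $O$, let $B(t)$ be the shape of $O_{t,w}$,
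and let $F=w^{-1}\sum_tf_{B(t)}(y_{O_{t,w}})$, summed over the nonempty
windows. Then
\[
\E_\vartheta\bigl|S_O(\vartheta)-(F-\E_\vartheta F)\bigr|^2\le\epsilon^2n
\qquad\text{for all $O$ and all }\vartheta\in\mathcal U .
\]
\end{lem}
\begin{IEEEproof}
By \eqref{eq:local}, choose $w$ with $\|S_O-S_O^w\|_2\le\epsilon\sqrt n/2$ on
$\cK$. Fix $q\in(2,\nu_\cK)$ and $\eta>0$. Trigonometric polynomials with
rational frequencies are dense in $L^q$ of any probability law, by duality and
uniqueness of Fourier transforms. Choose $f_B$ with
$\|S_B(\theta)-f_B\|_q<\eta$ under $\Pb_\theta$. By the continuity noted before
\eqref{eq:ident}, these finitely many inequalities persist when $\theta$ is
replaced by any $\vartheta$ in a neighborhood $\mathcal U$. The variable
$w(S_O^w-F+\E_\vartheta F)$ is then a sum of at most $wn$ centered window
terms, each of $L^q$ norm at most $2\eta$. By \eqref{eq:mix}, its second moment
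is at most $C\eta^2w^2n$. It remains to take $\eta$ small.
\end{IEEEproof}

\subsection{Proof for Theorem \ref{thm:eff}}\label{app:eff}

\emph{Step 1: normality of the score.} Take $F$ from Lemma~\ref{lem:trig} and
put $\Delta^\epsilon=n^{-1/2}(F-\E_\theta F)$, so that
$\|\Delta-\Delta^\epsilon\|_2\le\epsilon$. Define $F^r$ by replacing each $y_t$
with $\mu+\sum_{j\le r}\Psi_j\varepsilon_{t-j}$. The $f_B$ are Lipschitz, so
each window term of $F-F^r$ has $L^2$ norm at most $C_\epsilon\rho^r$. For two
windows at distance $k$, the later term is within $C_\epsilon\rho^k$ in $L^2$
of a variable independent of the earlier term. Their covariance is thus at
most $C_\epsilon\rho^{r+k}$, and $F-F^r$ has variance at most
$C_\epsilon\rho^rn$.

The variable $F^r$ is a sum of at most $wn$ uniformly bounded,
$(r+w)$-dependent terms. By the central limit theorem for such arrays
\cite{orey}, $n^{-1/2}(F^r-\E F^r)$ has a Gaussian limit along every subsequence
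on which its covariance converges. Letting $r\to\infty$ and then
$\epsilon\to0$ shows that $\Delta$ converges in law to
$\mathcal N(0,\cI_\infty)$ along every subsequence with $\cI\to\cI_\infty$.
Since $\cI$ stays in a compact set of positive definite matrices, the first
claim of (a) follows.

\emph{Step 2: expansion of the likelihood.} Put
$Z(u)=L_O(\theta+u/\sqrt n)/L_O(\theta)$. For $0\le v\le1$, let
\[
\theta_v=\theta+vu/\sqrt n,\qquad
\Lambda_v=vu^\top\Delta^\epsilon-\tfrac12v^2u^\top\cI u,\qquad
\Xi_v=n^{-1/2}u^\top S_O(\theta_v)-\partial_v\Lambda_v .
\]
There are finitely many shapes, so the functions
$\vartheta\mapsto n^{-1}\nabla\E_\vartheta F$ are equicontinuous. At $\theta$
they equal $n^{-1}\E[FS_O^\top]$, which is within $C\epsilon$ of $\cI$. Hence
$n^{-1/2}(\E_{\theta_v}F-\E_\theta F)$ is within $C\epsilon+o(1)$ of $v\cI u$.
Lemma~\ref{lem:trig} now gives $\E_{\theta_v}\Xi_v^2\le C\epsilon^2$ for large
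$n$, uniformly in $v$. For every value of the data,
\[
\partial_v\bigl(L_O(\theta_v)^{1/2}e^{-\Lambda_v/2}\bigr)
=\tfrac12\,\Xi_v\,L_O(\theta_v)^{1/2}e^{-\Lambda_v/2}.
\]
Integrate over $v$, and apply Minkowski's inequality for Lebesgue measure on
the set $\{|\Delta^\epsilon|\le b\}$. This yields
\[
\E_\theta\Bigl[\bigl(Z(u)^{1/2}e^{-\Lambda_1/2}-1\bigr)^2
\mathbf 1\{|\Delta^\epsilon|\le b\}\Bigr]\le Ce^{Cb}\epsilon^2 .
\]
Moreover, $\Pb_\theta(|\Delta^\epsilon|>b)\le C/b^2$. The constants do not
depend on $\epsilon\le1$. Letting $n\to\infty$, then $\epsilon\to0$, and then
$b\to\infty$ proves (a).

By Le Cam's first lemma, (a) implies that the laws of $y_O$ under
$\theta+u/\sqrt n$ are contiguous to those under $\theta$. Equivalently,
$Z(u)$ is uniformly integrable. With
$Z^*(u)=\exp(u^\top\Delta-u^\top\cI u/2)$, it follows that
$\E[|Z(u)-Z^*(u)|\mathbf 1\{|\Delta|\le b\}]\to0$. This expectation is at most
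$1+e^{b|u|}$, so for every $R$,
\begin{equation}
\int_{|u|\le R}|Z(u)-Z^*(u)|\dd u=o_P(1).
\label{eq:L1}
\end{equation}
In particular, $Z_0:=\int_{|u|\le1}Z(u)\dd u$ satisfies $1/Z_0=O_P(1)$.

\emph{Step 3: localization.} Let $Y$ be as in \eqref{eq:sep}, and let
$\mathcal A_R=\{|Y-\bar Y(\theta)|\le c_0R/(2\sqrt n)\}$. The patterns are
balanced, so Lemma~\ref{lem:conc} gives
$\Pb_\theta(\mathcal A_R^c)\le Ce^{-cR^2}$. Together with \eqref{eq:sep}, it also
gives $\Pb_\vartheta(\mathcal A_R)\le Ce^{-cn\dist(\vartheta,\cG\theta)^2}$ on
the set $\cK_R=\{\vartheta\in\cK:\dist(\vartheta,\cG\theta)\ge R/\sqrt n\}$.
Therefore
\[
\E_\theta\Bigl[\mathbf 1_{\mathcal A_R}\,n^{d/2}\int_{\cK_R}
\frac{L_O(\vartheta)}{L_O(\theta)}\dd\vartheta\Bigr]
\le C\int_{|u|\ge R}e^{-c|u|^2}\dd u ,
\]
which tends to zero as $R\to\infty$. On the same scale, the criterion
\eqref{eq:ml} equals $Z_0$ at $\vartheta=\theta$. Hence
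$\dist(\hat\theta,\cG\theta)=O_P(n^{-1/2})$. It suffices to fix $R$ and
$g\in\cG$ and to prove the expansion of $g\hat\theta$ on the event
\[
\mathcal E_g=\{|\hat\theta-g\theta|\le R/\sqrt n\}.
\]

\emph{Step 4: the case $g=\Id$.} By \eqref{eq:L1}, the rescaled criterion is
within $o_P(1)$ of the function $u\mapsto\int_{|v-u|\le1}Z^*(v)\dd v$,
uniformly on bounded sets. This function is symmetric about $\cI^{-1}\Delta$,
log-concave, and real analytic, and it vanishes at infinity. Its unique
maximizer is therefore $\cI^{-1}\Delta$. The maximum is well separated,
uniformly over compact sets of $(\Delta,\cI)$ with $\cI\succ0$. It follows that
$\sqrt n(\hat\theta-\theta)=\cI^{-1}\Delta+o_P(1)$ on $\mathcal E_{\Id}$.

\emph{Step 5: the other signs.} For events $\mathcal B_n$ determined by the
data, we claim that
\begin{equation}
\Pb_{g\theta}(\mathcal B_n)\to0\quad\Longrightarrow\quad
\Pb_\theta(\mathcal B_n\cap\mathcal E_g)\to0 .
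\label{eq:transfer}
\end{equation}
On $\mathcal E_g$, the definition of $\hat\theta$ gives
$\int_{|u|\le R+1}L_O(g\theta+u/\sqrt n)\dd u\ge Z_0L_O(\theta)$. So for every
$\eta>0$,
\[
\Pb_\theta(\mathcal B_n\cap\mathcal E_g)\le\Pb_\theta(Z_0<\eta)
+\frac1\eta\int_{|u|\le R+1}\Pb_{g\theta+u/\sqrt n}(\mathcal B_n)\dd u .
\]
The integral tends to zero by contiguity at the regular point $g\theta$.
Letting $\eta\to0$ proves \eqref{eq:transfer}.

By (R3), a $g$-split pair has nonzero covariances of opposite signs under
$\theta$ and $g\theta$. Its two characteristic functions thus differ at some
rational frequency. If the number of its occurrences tends to infinity,
Lemma~\ref{lem:conc} provides a consistent test between $\theta$ and $g\theta$.
Then \eqref{eq:transfer} gives $\Pb_\theta(\mathcal E_g)\to0$. Together with
Steps 3 and 4, this proves (c).

For (b), it remains to consider a subsequence on which
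$\Pb_\theta(\mathcal E_g)$ stays bounded away from zero. By the preceding
paragraph, every $g$-split pair has a bounded number of occurrences along it.
Put $\Delta_g=n^{-1/2}gS_O(g\theta)$ and $\cI_g=n^{-1}gI_O(g\theta)g$. Step 4 at
$g\theta$ and \eqref{eq:transfer} give
\begin{equation}
\sqrt n\,(g\hat\theta-\theta)=\cI_g^{-1}\Delta_g+o_P(1)
\quad\text{on }\mathcal E_g .
\label{eq:gexp}
\end{equation}

For fixed $m$, the function $\chi_g$ is constant on all but boundedly many of
the sets $O_{t,m}$. Where it is constant, \eqref{eq:sym} gives
$gS_{O_{t,m}}(g\theta)=S_{O_{t,m}}(\theta)$. The remaining terms are tight,
because there are finitely many shapes. Hence
$gS_O^m(g\theta)-S_O^m(\theta)=o_P(\sqrt n)$ for each $m$, and so also for some
sequence $m=m_n\to\infty$. Apply \eqref{eq:local} at $\theta$, and apply it at
$g\theta$ together with \eqref{eq:transfer}. We obtain
$\Delta_g-\Delta=o_P(1)$ on $\mathcal E_g$.

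Next, \eqref{eq:ident} gives $\E[S_O(S_O^m)^\top]=m^{-1}\sum_tI_{O_{t,m}}$. By
\eqref{eq:local}, this is within $Cn/\sqrt m$ of $I_O$, at both $\theta$ and
$g\theta$. The same comparison of windows therefore gives $\cI_g-\cI\to0$.
Substituting into \eqref{eq:gexp} proves (b).\hfill\IEEEQEDclosed

\subsection{Proof for Theorem \ref{thm:alg}}\label{app:alg}

\emph{Step 1: the weights at the true parameter.} Put $\bar H=H-M(\theta)$,
$J_*=J(\theta)$, $W_*=(V(\theta)+(n/m)\Id)^{-1}$, and
$Q_*=(J_*^\top W_*J_*)^{-1}J_*^\top W_*$. By \eqref{eq:ident},
$J_*=\E[\bar HS_O^\top]$. Completing the square shows that the matrix
\[
\E\bigl[(S_O-A\bar H)(S_O-A\bar H)^\top\bigr]+\frac nmAA^\top
\]
is smallest at $A=J_*^\top W_*$, where it equals $I_O-J_*^\top W_*J_*$.

Fix $\epsilon>0$. For all large $m$, the centered statistic of
Lemma~\ref{lem:trig} has the form $A_0\bar H$, and the Frobenius norm of $A_0$
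is bounded independently of $m$ and $O$. So for all large $m$ and all patterns,
\[
\E|S_O-J_*^\top W_*\bar H|^2
\le\operatorname{tr}(I_O-J_*^\top W_*J_*)\le2\epsilon^2n .
\]
For small $\epsilon$, Theorem~\ref{thm:info}(b) gives
$J_*^\top W_*J_*\succeq cn\,\Id$ on $\delta$-balanced patterns. Thus $Q_*$ is
well defined, and
\[
R_{n,m}:=\sqrt n\,Q_*\bar H-\cI^{-1}\Delta
\quad\text{satisfies}\quad\E|R_{n,m}|^2\le C\epsilon^2 .
\]
This defines $m_0$ and $\eta_m$. From now on $m\ge m_0$ is fixed, and constants
may depend on it. In particular, $nQ_*$ is bounded and $\bar H=O_P(\sqrt n)$.

\emph{Step 2: the initial value.} The functions $\mathcal D$ are equicontinuous
on $\cK$, and $\mathcal D(\theta)=o_P(1)$ by Lemma~\ref{lem:conc}. Hence
$\mathcal D(\theta^{(0)})=o_P(1)$. For each fixed $j$, it follows that
\begin{equation}
\mathbf 1\{N_j\ge n^{1/4}\}\,
\bigl|\phi_{\theta^{(0)}}(B_j,u_j)-\phi_\theta(B_j,u_j)\bigr|=o_P(1).
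\label{eq:match}
\end{equation}
Single entries have $N_j\ge\delta n$, so \eqref{eq:sep} gives
$\dist(\theta^{(0)},\cG\theta)=o_P(1)$. Let $\tilde g\theta$ be a point of
$\cG\theta$ nearest to $\theta^{(0)}$.

Fix $g$. It suffices to work on the event $\{\tilde g=g\}$, along a subsequence
on which its probability stays bounded away from zero. A $g$-split pair has
different characteristic functions under $\theta$ and $g\theta$. So
\eqref{eq:match} shows that each such pair eventually has fewer than $n^{1/4}$
occurrences. This also proves the last sentence of the theorem.

It follows that only $O(n^{1/4})$ windows of length at most $m$ contain a
$g$-split pair. By \eqref{eq:sym}, the function $M(g\vartheta)-M(\vartheta)$ and
its Jacobian are $O(n^{1/4})$, uniformly on $\cK$. By \eqref{eq:mix}, pairs of
windows at distance more than $k$ contribute at most $C\rho^kn$ to $V$. Among
the pairs of nonempty windows at distance at most $k$, only $O(n^{1/4})$
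contain a $g$-split pair in their union. Hence $V^\flat-V=o(n)$ and
$V(g\vartheta)-V(\vartheta)=o(n)$, uniformly on $\cK$. The same truncation shows
that the functions $V/n$ are bounded and equicontinuous, as are $J/n$. Since
$g\theta^{(0)}\to\theta$ in probability, we conclude that
\begin{equation}
n(gQ-Q_*)=o_P(1).
\label{eq:Qconv}
\end{equation}

\emph{Step 3: the iterations.} Put $e_k=g\theta^{(k)}-\theta$, and let $\bar J_k$
be the average of $J$ over the segment from $\theta$ to $\theta+e_k$. As long as
$e_k$ lies in a small fixed ball,
\[
e_{k+1}=gQ\bar H+(\Id-gQ\bar J_k)e_k+O_P(n^{-3/4}),
\]
with a remainder that is uniform in $k$. We have $Q_*J_*=\Id$. By
\eqref{eq:Qconv} and equicontinuity, the ball can be chosen so that, with
probability tending to one, $\Id-gQ\bar J_k$ has norm at most $1/3$ whenever
$e_k$ lies in it. Since $e_0=o_P(1)$, induction shows that the iterates stay in
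the ball and that $|e_k|\le3^{-k}|e_0|+O_P(n^{-1/2})$.

At $k=\lceil\log n\rceil$ we thus have $e_k=O_P(n^{-1/2})$, and therefore
$\Id-gQ\bar J_k=o_P(1)$. The last iteration gives
\[
\sqrt n\,e_{k+1}=\sqrt n\,Q_*\bar H+o_P(1)=\cI^{-1}\Delta+R_{n,m}+o_P(1),
\]
which completes the proof.\hfill\IEEEQEDclosed

\end{document}
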